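\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\ensuremath{coin_{\tt A}}}
\newcommand{\cB}{\ensuremath{coin_{\tt B}}}
\newcommand{\wk}{\operatorname{work}}

\begin{document}

\title{Coexistence without Loyalty: A Tight Security Threshold
for a Minority Coin under Automatic Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two proof-of-work coins that use the same hardware bid against each other for miners. Kwon, Kim, Shin, and Kim showed that the cheaper coin can lose all of its voluntary loyal miners. They also argued that a rival can cause this on purpose, whatever difficulty rule the victim adopts. Existing security proofs for variable difficulty do not cover such a coin, because they assume an honest majority on the chain and slowly changing participation.

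We prove that the coin can be secure with no loyal miner at all, and we determine how large an attacker it can withstand. Our honest miners follow the protocol, but they mine whichever coin posts the higher reward per hash. We assume synchronized clocks, a sufficiently small network delay, and a known range for the hash power. We give a difficulty rule that reads neither prices nor the rival's chain and never runs ahead of the issuance schedule. Under this rule, the heaviest chain is consistent and live with high probability if, in every long window, the attacker's power is at most $1-\varepsilon$ times the coin's \emph{fair share}: the honest power multiplied by the coin's fraction of all rewards. The rival and the attacker may collude, and the attacker may falsify timestamps.

Suppose the coin is worth $k$ times a rival that keeps its own schedule up to a bounded slack. Then the tolerated fraction of the total power approaches $k/(1+2k)$, and no difficulty rule that keeps its schedule tolerates more. Our bound on the confirmation time is exponential in $\varepsilon^{-1}\log\varepsilon^{-1}$. A simpler version of the rule tolerates nearly half of the fair share with a polynomial bound.
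\end{abstract}

\section{Introduction}

A proof-of-work ledger~\cite{nakamoto} is safe as long as honest miners outwork the attacker. When two coins share their hardware, as Bitcoin (BTC) and Bitcoin Cash (BCH) do, the smaller coin cannot take its honest miners for granted. They arrive when its difficulty is low and leave when it is high.

Kwon et al.~\cite{kwon} studied this situation as a game between a coin \cA{} and a coin \cB{} of relative price $k$. They found one equilibrium in which the coins coexist and others in which only a committed faction stays with \cB. They then argued that \emph{automatic mining}, in which software continually selects the more profitable coin, pushes the system toward the second kind. In their analysis, \cA{} can exploit this through its choice of difficulty rule, and \cB{} cannot stop it by changing its own.

Loyal miners matter because they are believed to keep the ledger safe. We therefore ask the underlying question. \emph{If no miner is loyal and the rival is hostile, can \cB{} still be a secure ledger, and against how large an attacker?}

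\smallskip\noindent\textbf{Model and rule.}
We let one adversary control the rival's difficulty, the exchange rate, the message delays, and a Byzantine miner on \cB. Honest miners go where the posted reward per hash is higher, so the honest power on \cB{} may drop to zero at any moment. We keep the fixed block reward and the heaviest-chain rule, and change the way difficulty is computed. Our \emph{treasury rule} pours the scheduled issuance into several virtual accounts and drains them at different speeds as work is done.

\smallskip\noindent\textbf{Security analysis.}
Suppose that profit-seeking honest miners with power $m$ earn the value of $S$ units of \cB{} elsewhere during a window of $\ell$ block intervals. The fair share of \cB{} in this window is $g=m\ell/(\ell+S)$. We prove consistency and liveness against an attacker whose average power is at most $(1-\varepsilon)g$ in every long window. The proof needs a common clock, an upper bound on the total power, a lower bound on $g$, and a delay that is small in terms of $\varepsilon$ and these bounds.

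\smallskip\noindent\textbf{The threshold.}
Let the attacker own a fraction $q$ of all power, let everyone else mine automatically, and let the rival keep its schedule up to a bounded slack. As $\varepsilon\to0$, our condition becomes
\[
q<\frac{k}{1+2k}.
\]
This bound tends to Nakamoto's $1/2$ as the rival becomes worthless, and it is about $4.5\%$ at the price $k=0.05$ reported in~\cite{kwon}.

Under the assumptions just listed, this paper contributes the following.
\begin{enumerate}
\item We give a difficulty rule under which \cB{} gains nearly its fair share of work in every long window, less a small fraction of the work that the attacker publishes (Theorem~\ref{thm:growth}).
\item We prove consistency and liveness without loyal miners and without a bound on how fast the power on \cB{} fluctuates (Theorem~\ref{thm:main}).
\item We prove that $k/(1+2k)$ is the best threshold for any difficulty rule that keeps its schedule (Corollary~\ref{cor:two} and Theorem~\ref{thm:opt}).
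\item For miners who discount rewards by up to one half for fear of stale blocks, we prove security up to nearly a quarter of the fair share (Theorem~\ref{thm:stale}).
\end{enumerate}

\section{Preliminary}

\subsection{Difficulty as an offer}
A block of difficulty $D$ takes $D$ hashes on average. If it pays one coin, the chain \emph{offers} $1/D$ coins per hash. The rules of BTC and BCH compute the next difficulty from the existing blocks alone. We call such rules \emph{frozen}, since their offer cannot change until someone finds a block. A \emph{real-time} rule also uses the timestamp of the block being mined, so its offer can improve while the chain waits.

\subsection{Loyal and automatic mining}
We use the terms of~\cite{kwon}. A loyal miner stays with \cB{} after its difficulty rises. An automatic miner puts all of its power, at every moment, on a coin whose offer has the highest market value.

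\section{Related work}

Spiegelman et al.~\cite{spiegelman} and Bissias et al.~\cite{greedy} studied how miners divide their power among coins. Noda et al.~\cite{noda} and Kawaguchi and Noda~\cite{kawaguchi} related the stability of block times to the difficulty rule and the elasticity of hash supply. These works, like~\cite{kwon}, do not prove security against a Byzantine miner. Shibuya et al.~\cite{shibuya} analyzed one particular attack, selfish mining, under elastic supply.

Garay et al.~\cite{gkl} and Chan et al.~\cite{chan} proved security with variable difficulty, and Garay and Shen~\cite{gs} analyzed the rules of BCH. They need no fixed range for the hash power, as we do. However, they assume an honest majority on the chain and limit how quickly participation changes. Automatic mining violates both conditions. Our anchors (Appendix~\ref{app:main}) adapt the pivots of Pass and Shi~\cite{sleepy} and the Nakamoto blocks of Dembo et al.~\cite{dembo}. The last step of our impossibility proof is the standard simulation argument, as in~\cite{rethink}.

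Real-time rules were proposed by Harding~\cite{harding} and Ilie et al.~\cite{ilie}, and it is known that they keep a chain from being abandoned. Bissias~\cite{radium} showed that Harding's rule is vulnerable to mining with future timestamps. Such timestamps are the main obstacle in our proof as well.

The closest work on the economic side is by Fikioris et al.~\cite{pacing}. They showed that a simple pacing bidder wins its proportional share of a sequence of auctions against any budgeted opponent. A single treasury is a pacing rule of this kind, and so is the rival in Theorem~\ref{thm:opt}. A bidder, however, knows its own history, whereas a difficulty rule reads a history that the attacker can rewrite. We combine treasuries of many sizes in order to withstand this. To our knowledge, no earlier work determines a security threshold for a coin whose honest miners all switch for profit.

\section{Model}

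\subsection{Notation and assumptions}

Time is continuous, and its unit is the target block interval of \cB. An execution lasts for an integer time $T$. A \emph{window} is an interval $I=(t_0,t_1]\subseteq[0,T]$. We choose the unit of hash power so that all miners together, including the attacker, never have more than $1$.

A chain starts at the genesis block and has nonnegative, nondecreasing timestamps. Each block pays one \cB. A \emph{difficulty rule} assigns a difficulty $D(C,t)\in(0,\infty]$ to a block that has timestamp $t$ and extends the chain $C$. The value $\infty$ means that no such block is allowed. We write $\wk(C)$ for the total difficulty of $C$, and $\wk(b)$ for that of the chain ending in block $b$.

\begin{assumption}\label{as:mine}
Power $h$ applied to a candidate block of difficulty $d$ finds it at rate $h/d$. All decisions may depend on the entire past. The attacker may mine on any chain with any valid timestamp, including a future one, and may withhold blocks. We write $Q(I)$ for the number of hashes that it spends on \cB{} during $I$.
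\end{assumption}

\begin{assumption}\label{as:net}
Honest miners have a common clock. Each holds a heaviest chain among those it has received with no future timestamp, and changes chains finitely often. The adversary breaks ties. When mining \cB, an honest miner extends the chain it held just before, uses the current time as the timestamp, includes all pending transactions, and holds the new block when it is found. There is a delay bound $\delta>0$: if an honest miner holds a chain of work $w$ at time $t$, then every chain held or extended by an honest miner at time $t+\delta$ or later has work at least $w$.
\end{assumption}

A block is \emph{adopted} at the first time at which it belongs to a chain held by an honest miner. Let $W(t)$ be the largest work of a chain held by an honest miner up to time $t$. Let $U(I)$ be the total difficulty of the attacker's blocks that are adopted during $I$.

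Some of the honest miners are \emph{profit-seeking}. The other honest miners may choose their coin in any way. Let $m(I)$ be the infimum over $I$ of the total profit-seeking power. For a profit-seeking miner $i$, let $C_i(t)$ be its chain and $h_i^{\rm out}(t)$ the part of its power that is not mining \cB. Let $S(I)$ be what these miners earn elsewhere during $I$ at the posted offers, valued in \cB.

\begin{assumption}\label{as:profit}
In each window $I$ under consideration, the profit-seeking miners earn elsewhere at least as much as the offers they decline:
\begin{equation}\label{eq:profit}
\int_I\sum_i\frac{h_i^{\rm out}(t)}{D(C_i(t),t)}\,dt\le S(I).
\end{equation}
\end{assumption}

Automatic miners satisfy~\eqref{eq:profit} in every window, for any number of rivals, any rival rules, and any price path. So does any other switching strategy that, over the window and at the posted offers, does no worse than mining only \cB.

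\begin{definition}[Fair share]
The fair share of \cB{} in $I$ is
\[
g(I)=m(I)\,\frac{|I|}{|I|+S(I)}.
\]
\end{definition}

\begin{definition}[Permanent block]
An honest block found at time $s$ is permanent if it belongs to every chain held by an honest miner during $[s+\delta,T]$.
\end{definition}

Suppose that a permanent block is found in every interval of length $L'$. Then a transaction known to all honest miners at time $t$ is in all of their chains from time $t+L'+\delta$ on, which is liveness. From that time on, the parts of their chains stamped before $t$ also agree and never change, which is consistency.

\subsection{The treasury rule}

The rule has an accuracy $\eta\in(0,1/100]$, a lower bound $\gamma\in(0,1]$ on the shares to be protected, and a number $J\ge1$ of treasuries. Put
\[
P=\frac2\gamma,\quad z_j=\frac{2^{j-1}}{\eta^2},\quad
\theta=\min\Big\{1,\frac{4+\log_2(1/\eta)}{J}\Big\}.
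\]

\begin{definition}[Treasury rule]
Let $w_C(s)$ be the total difficulty of the blocks of $C$ stamped after $s$. For $j=1,\dots,J$ and $t$ not earlier than the last timestamp of $C$, let
\begin{align*}
R_j(C,t)&=\int_0^t e^{-w_C(s)/z_j}\,ds,\\
\pi(C,t)&=\min\Big\{P,\ \frac{1-\eta}{J}\sum_{j=1}^J\frac{R_j(C,t)}{z_j}\Big\}.
\end{align*}
Then $D(C,t)=1/\pi(C,t)$ if $\pi(C,t)\ge\eta$, and $D(C,t)=\infty$ otherwise.
\end{definition}

A node stores $J$ numbers per chain. Each $R_j$ grows at rate $1$, and a block of difficulty $d$ multiplies it by $e^{-d/z_j}$. Every block satisfies
\begin{equation}\label{eq:range}
1/P\le d\le1/\eta,\qquad d/z_j\le\eta.
\end{equation}
The rule does not attract miners by issuing extra coins.

\begin{lemma}\label{lem:schedule}
On every chain, the $n$-th block has timestamp at least $n$. If $\pi<P$ at each of the first $n$ blocks, its timestamp is at most $(n+Pz_J)/(1-\eta)$.
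\end{lemma}

The proof is in Appendix~\ref{app:basic}.

\smallskip\noindent\textbf{Illustration of the rule.}
When the rival outbids \cB, the treasuries fill, and keeping the miners away becomes steadily more expensive. An attacker can interfere by replacing recent blocks with about the same amount of work stamped later. This drains a treasury without adding work, and the honest miners stay away until it refills. The attacker's hashes thus count twice: they erase honest work, and they delay further honest work.

However, a replacement of size $r$ barely affects a treasury with $z_j\gg r$. A treasury with $z_j\ll r$ recovers at a cost much smaller than $r$. Only $O(\log(1/\eta))$ of the $J$ treasuries are seriously affected, and $\theta$ measures this fraction.

\section{Security analysis}

Throughout this section, \cB{} uses the treasury rule, Assumptions~\ref{as:mine}--\ref{as:profit} hold, and
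\begin{equation}\label{eq:delay}
\delta\le\eta\gamma/2,\quad\text{that is,}\quad\delta P\le\eta.
\end{equation}

\subsection{Growth of the chain}

\begin{theorem}\label{thm:growth}
Fix a window $I=(t_0,t_1]$. Except with probability $e^{-\eta^3|I|}$, if $g(I)\ge\gamma$, then
\[
W(t_1)-W(t_0)\ge(1-10\eta)\,g(I)|I|-\theta\,U(I)-2z_J.
\]
\end{theorem}

We prove this in Appendix~\ref{app:growth}. Nothing is assumed about the state at time $t_0$. The rival enters the bound only through the total $S(I)$ that it pays, so no timing of its offers can push \cB{} below it.

\subsection{Consistency and liveness}

\begin{theorem}\label{thm:main}
Let $L\ge2^J/(\eta^3\gamma)$ be an integer. Except with probability $3T^2e^{-\eta^3\gamma L}$, the following holds. If every window $I$ with integer endpoints and $L\le|I|\le2L$ satisfies $g(I)\ge\gamma$ and
\begin{equation}\label{eq:cond}
(1+\theta)\,Q(I)\le(1-20\eta)\,g(I)|I|,
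\end{equation}
then a permanent block is found in every interval of length $L+4$ in $[0,T]$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Condition~\eqref{eq:cond} takes the place of an honest majority. Prices and powers may differ arbitrarily from one window to another, and the rule depends on neither $L$ nor $T$.

Two choices of $J$ are of interest. For
\[
J=J_\eta:=\big\lceil(4+\log_2(1/\eta))/\eta\big\rceil
\]
we have $\theta\le\eta$, and the attacker may have $1-21\eta$ times the fair share. This is the result described in the introduction, with $\varepsilon=21\eta$. For $J=1$, the attacker may have $1/2-10\eta$ times the fair share, and the theorem applies as soon as $L\ge2/(\eta^3\gamma)$.

\section{Application to two competing coins}\label{sec:two}

We now return to the setting of~\cite{kwon}. One \cB{} is worth $k$ units of \cA, and \cA{} is scheduled to pay one coin per time unit. The attacker has power $q\in[0,1)$, and the remaining power $m=1-q$ is honest and automatic. The rival is \emph{$\Delta$-punctual} if, at its posted offers, it pays at most $|I|+\Delta$ coins in every window $I$. Its rule is otherwise arbitrary. Put
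\[
g^*=\frac{(1-q)k}{1+k}.
\]
Then $q<g^*$ if and only if $q<k/(1+2k)$.

\smallskip\noindent\textbf{Below the threshold.}

\begin{corollary}\label{cor:two}
Let \cB{} use the treasury rule with $J=J_\eta$. Suppose that \eqref{eq:delay} holds, $g^*\ge2\gamma$, and $q\le(1-22\eta)g^*$. Let $L\ge\max\{2^J/(\eta^3\gamma),\Delta/\eta\}$ be an integer. Then, against every $\Delta$-punctual rival, a permanent block is found in every interval of length $L+4$ in $[0,T]$, except with probability $3T^2e^{-\eta^3\gamma L}$.
\end{corollary}

\begin{proof}
If $|I|\ge L$, then $S(I)\le(1+\eta)|I|/k$, so $g(I)\ge(1-\eta)g^*\ge\gamma$. Condition~\eqref{eq:cond} follows from $(1+\eta)(1-22\eta)\le(1-20\eta)(1-\eta)$.
\end{proof}

The rival may choose $\Delta$ after seeing the rule of \cB. A larger slack lengthens the confirmation time, but it does not lower the threshold.

\smallskip\noindent\textbf{Above the threshold.}
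Let $N(T)$ be the number of \cB{} blocks found by time $T$. A rule \emph{keeps its schedule} if, against every rival and with no attacker or delay, $\Pr[N(T)>(1+\xi)T]\to0$ as $T\to\infty$ for every $\xi>0$. The treasury rule does so by Lemma~\ref{lem:schedule}.

\begin{theorem}\label{thm:opt}
Let $q>k/(1+2k)$. There is a $\Delta$-punctual rival, with $\Delta$ depending only on $k$ and $q$, for which the following holds. Let \cB{} use any rule that keeps its schedule, even one that depends on $k$ and $q$. Then, with probability at least $1/2-o(1)$ as $T\to\infty$, the attacker can make every honest miner hold at time $T$ a chain with no honest block. The attack uses no network delay.
\end{theorem}

\smallskip\noindent\textbf{Frozen rules.}
The dependence on the current time cannot be dropped. The next statement is the downfall mechanism of~\cite{kwon}, expressed in our model.

\begin{proposition}\label{prop:frozen}
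Let $k<1$, and let \cB{} use a frozen rule that keeps its schedule. There is a $0$-punctual rival against which, with no attacker or delay, \cB{} almost surely produces only finitely many blocks.
\end{proposition}

Both statements are proved in Appendix~\ref{app:opt}. Thus the threat raised in~\cite{kwon} is real for every frozen rule that keeps its schedule. Under the treasury rule, \cB{} may still lose every loyal miner, but its ledger stays secure.

\section{Broader implications}

\subsection{Mobility as a defense}
In the coexistence equilibrium of~\cite{kwon}, \cB{} has power $k/(1+k)$. If nobody ever moves, an insider with just over $k/(2+2k)$ holds a majority on \cB. For small $k$, our threshold is almost twice as large. The reason is that automatic miners take the place of an attacker who leaves to mine in private.

\subsection{Miners who fear stale blocks}
An automatic miner takes the offer at face value, although an attacker can make some of its blocks stale. A more careful miner discounts the offer. The next theorem shows that a discount of up to one half preserves security against a smaller attacker, and that less than half of the honest work is then lost.

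\begin{theorem}\label{thm:stale}
In Corollary~\ref{cor:two}, let each honest miner multiply the offer of \cB{} by an arbitrary, time-varying factor in $[1/2,1]$ before comparing the coins. If $g^*\ge4\gamma$ and $q\le(1/4-13\eta)g^*$, then the conclusion still holds. Moreover, the permanent blocks can be chosen so that, for any two of them found at least $L+4$ apart, more than half of the honest work found between them lies on the chain that joins them.
\end{theorem}

The proof is in Appendix~\ref{app:stale}. The constant agrees with the steady-state calculation of Shibuya et al.~\cite{shibuya}, in which a rushing selfish miner with more than a quarter of a coin's power drives all honest miners away. Theorem~\ref{thm:stale} covers every attack, but it assumes the bound on the discount and does not derive it from an equilibrium.

\section{Discussion}

\noindent\textbf{The constants are large.}
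With $J=J_\eta$, the confirmation time contains a factor $2^{O(\eta^{-1}\log\eta^{-1})}$. The result locates the threshold and does not supply parameters for deployment. We do not know whether the threshold can be approached with a polynomial confirmation time, or what the exact threshold is for $J=1$.

\smallskip\noindent\textbf{The delay is small.}
Condition~\eqref{eq:delay} becomes stricter as $\eta\to0$. We have not determined the threshold for a fixed positive delay. Nodes must also postpone blocks with future timestamps, whereas Bitcoin tolerates a two-hour lead.

\smallskip\noindent\textbf{Honest miners choose only their coin.}
We do not prove that following the protocol on \cB{} is a best response. Miners who withhold blocks or falsify timestamps count as part of the attacker. Transaction fees are not modeled.

\smallskip\noindent\textbf{The price still matters.}
If the price of \cB{} falls far enough, condition~\eqref{eq:cond} fails. By Theorem~\ref{thm:opt}, no difficulty rule that keeps its schedule can make up for a low price.

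\section{Conclusion}

We studied a coin whose honest miners all follow the higher posted reward and whose rival is hostile but keeps its schedule. With a frozen difficulty rule, the cheaper coin can be halted without any attacker. With the treasury rule, synchronized clocks, and a small enough delay, it withstands any fixed attacker share below $k/(1+2k)$. No rule that keeps its schedule withstands a larger share.

\appendices

\section{Proof of Lemma~\ref{lem:schedule} and two tools}\label{app:basic}

Consider $\bar R=\frac1J\sum_jR_j$ along a chain. It starts at $0$, stays nonnegative, and grows at rate $1$ between blocks. A block of difficulty $d=1/\pi$ lowers it by $\frac1J\sum_jR_j(1-e^{-d/z_j})$. By~\eqref{eq:range}, this amount is at least $(1-\eta)\frac dJ\sum_jR_j/z_j\ge d\pi=1$, which gives the first claim. If $\pi<P$, the amount is at most $\frac dJ\sum_jR_j/z_j=1/(1-\eta)$, and $\bar R\le Pz_J/(1-\eta)$ just before the block. The timestamp of a block equals this value of $\bar R$ plus all earlier decreases, which gives the second claim. \qed

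\smallskip
The first tool is a standard concentration bound.

\begin{lemma}\label{lem:conc}
Let $0<\eta\le1$. Let $Z$ be the total of a process with jumps in $[0,1/\eta]$ over a fixed window, and let $Y$ be its compensator, the integral of jump size times jump rate. For $x>0$, each of the events $Z\ge(1+\eta)Y+x$ and $Z\le(1-\eta)Y-x$ has probability at most $e^{-\eta^2x}$.
\end{lemma}

\begin{proof}
For $0\le y\le\eta$ we have $e^y-1\le(1+\eta)y$ and $1-e^{-y}\ge(1-\eta)y$. Hence $e^{\eta^2(Z-(1+\eta)Y)}$ and $e^{\eta^2((1-\eta)Y-Z)}$, as functions of the right endpoint of the window, are supermartingales that start at $1$. Apply Markov's inequality.
\end{proof}

The second tool handles the delay. A block $b$ of difficulty $d$ \emph{covers} the \emph{levels} in $(\wk(b)-d,\wk(b)]$. Go through the honest blocks in the order in which they are found. Call a block \emph{spaced} if it is the first one or is found at least $\delta$ after the previous spaced block. Call a time $t$ \emph{busy} if a spaced block was found in $(t-\delta,t)$. An honest block is then spaced exactly when it is found at a time that is not busy.

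By Assumption~\ref{as:net}, spaced blocks cover disjoint sets of levels. Let $H(s,t)$ be the total difficulty of those found in $(s,t]$. All but the first of them are found after $s+\delta$, so they cover only levels in $(W(s),W(t)]$. By~\eqref{eq:range},
\begin{equation}\label{eq:spaced}
H(s,t)\le W(t)-W(s)+1/\eta.
\end{equation}

\section{Proof of Theorem~\ref{thm:growth}}\label{app:growth}

Write $\ell=|I|$, $g=g(I)$, and $\Delta W=W(t_1)-W(t_0)$. Let $h(t)$ be the total honest power on \cB. Let $r(u)$ be the total difficulty of the attacker's blocks adopted at time $u$. For $t\in[t_0,t_1]$, define
\begin{align*}
V_j(t)&=W(t)+\sum_{u\le t:\ r(u)>\eta z_j}r(u),\\
F_j(t)&=\frac1{z_j}\int_{t_0}^te^{-(V_j(t)-V_j(s))/z_j}\,ds,\\
f(t)&=\frac1J\sum_{j=1}^J\min\{P,F_j(t)\}.
\end{align*}
Each $V_j$ is a nondecreasing step function. The function $F_j$ starts at $0$, grows at rate $1/z_j\le\eta^2$, and is multiplied by $e^{-x/z_j}$ when $V_j$ jumps by $x$.

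We show that $f$ is essentially a lower bound on the offer of \cB. We then bound $\int_If$ from above by the payouts of the two coins, and from below in terms of the growth of the chain.

\smallskip\noindent\textbf{First step:}
Every chain $C$ held by an honest miner at a time $t\in I$ satisfies
\begin{equation}\label{eq:offer}
\pi(C,t)\ge(1-2\eta)f(t)-\eta.
\end{equation}

Let $s\in[t_0,t-\delta]$. We claim that
\begin{equation}\label{eq:depth}
w_C(s+\delta)\le V_j(t)-V_j(s)+\eta z_j.
\end{equation}
This is clear if no block of $C$ is stamped after $s+\delta$. Otherwise, let $c$ be the first such block, $b$ its parent, and $u$ the time at which $c$ is adopted. No block is adopted before its timestamp, so $s+\delta<u\le t$.

If $c$ is honest, it is found at time $u$, and $\wk(b)\ge W(s)$ by Assumption~\ref{as:net}. If $c$ is the attacker's, take a chain $C'$ that contains $c$ and is held by an honest miner at time $u$. Then $\wk(C')\ge W(s)$. All blocks of $C'$ from $c$ onward are adopted at time $u$. None of them is honest, since its finder would have held $c$ before $u$. Hence $\wk(b)\ge W(s)-r(u)$.

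In both cases,
\[
w_C(s+\delta)=\wk(C)-\wk(b)\le W(t)-W(s)+r(u).
\]
Either $r(u)\le\eta z_j$, or $r(u)$ is counted in $V_j(t)-V_j(s)$. This proves~\eqref{eq:depth}.

Integrating over $s$ gives $R_j(C,t)\ge e^{-\eta}(z_jF_j(t)-\delta)$. This also holds when $t<t_0+\delta$, since the right-hand side is then negative. Thus $R_j(C,t)/z_j\ge(1-\eta)F_j(t)-\eta$. Averaging over $j$ and using $f\le P$ gives~\eqref{eq:offer}.

\smallskip\noindent\textbf{Second step:}
Except with probability $e^{-\eta^3\ell}$,
\begin{equation}\label{eq:spend}
\int_Ifh\,dt\le(1+7\eta)\ell.
\end{equation}

Let $Z=\sum_uf(u-)d_u$, where $u$ ranges over the times in $I$ at which a spaced block is found, and $d_u$ is the difficulty of that block. Put
\[
\tilde R_j(t)=\int_{t_0}^te^{-H(s,t)/z_j}\,ds.
\]
By~\eqref{eq:spaced} and $1/(\eta z_j)\le\eta$, we have $F_j\le e^\eta\tilde R_j/z_j$. The nonnegative function $\tilde R_j$ starts at $0$ and grows at rate $1$. At each such time $u$, it falls by at least $(1-\eta)d_u\tilde R_j(u-)/z_j$. These decreases total at most $\ell$, so
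\[
Z\le\frac{e^\eta\ell}{1-\eta}\le(1+3\eta)\ell.
\]

The compensator $Y$ of $Z$ is the integral of $fh$ over the times in $I$ that are not busy. Letting $t\uparrow u$ in~\eqref{eq:offer} gives $(1-2\eta)f(u-)d_u\le1+\eta d_u\le2$, so the jumps of $Z$ are at most $1/\eta$. By Lemma~\ref{lem:conc} with $x=\eta\ell$, except with probability $e^{-\eta^3\ell}$,
\[
Y\le\frac{Z+\eta\ell}{1-\eta}\le(1+5.1\eta)\ell.
\]

In the busy period after a spaced block found at $u\in I$, we have $f\le f(u-)+\eta^2$. In a busy period that began by time $t_0$, we have $f\le\eta^2$. Since $h\le1$ and $Pd_u\ge1$, the busy times contribute at most $\delta PZ+\eta^2\ell\le1.1\eta\ell$ to the integral. This proves~\eqref{eq:spend}.

\smallskip\noindent\textbf{Third step:}
If \eqref{eq:spend} holds and $g\ge\gamma$, then
\begin{equation}\label{eq:upper}
g^2\int_If\,dt\le(1+10\eta)g\ell.
\end{equation}

The offer $1/D$ is always at least $\pi-\eta$. By~\eqref{eq:offer}, every honest miner is therefore offered at least $(1-2\eta)f-2\eta$. With $h^{\rm out}=\sum_ih_i^{\rm out}\le1$, Assumption~\ref{as:profit} gives
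\[
(1-2\eta)\int_Ifh^{\rm out}\,dt\le S(I)+2\eta\ell.
\]
Since $m(I)\le h^{\rm out}+h$ on $I$,
\begin{align*}
m(I)\int_If\,dt&\le\frac{S(I)+2\eta\ell}{1-2\eta}+(1+7\eta)\ell\\
&\le(1+10\eta)(S(I)+\ell).
\end{align*}
This is~\eqref{eq:upper}, by the definition of $g$.

\smallskip\noindent\textbf{Fourth step:}
If $g\ge\gamma$, then
\begin{equation}\label{eq:lower}
g^2\int_If\,dt\ge2g\ell-\Delta W-\theta U(I)-2z_J.
\end{equation}

Fix $j$. Put $y=gF_j$ and $\Phi(y)=\int_0^y\max\{2-v,0\}\,dv$, so that $0\le\Phi\le2$. Between the jumps of $V_j$,
\[
\frac{d}{dt}\Phi(y)=\frac g{z_j}\big(2-\min\{y,2\}\big).
\]
A jump of size $x$ replaces $y$ by $ye^{-x/z_j}$. Since $2-v\le1/v$ for $v>0$, this lowers $\Phi$ by at most $\min\{x/z_j,2\}$. The total increase of $\Phi$ exceeds its total decrease by at most $2$. Multiplying by $z_j$, we obtain
\[
2g\ell-g^2\int_I\min\{F_j,2/g\}\,dt\le2z_j+\sum_x\min\{x,2z_j\},
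\]
where $x$ ranges over the jumps of $V_j$ in $I$. Here $2/g\le P$. The last sum is at most $\Delta W+\sum_{u\in I}c_j(r(u))$, where $c_j(r)=\min\{r,2z_j\}$ if $r>\eta z_j$ and $c_j(r)=0$ otherwise.

It remains to average over $j$. Fix $r>0$. The indices with $z_j\le r/2$ contribute a geometric sum of at most $2r$ to $\sum_jc_j(r)$. At most $2+\log_2(1/\eta)$ indices satisfy $r/2<z_j<r/\eta$, and each contributes $r$. The other indices contribute nothing. Since also $c_j(r)\le r$ for every $j$, we get $\frac1J\sum_jc_j(r)\le\theta r$. As $\sum_{u\in I}r(u)=U(I)$, this proves~\eqref{eq:lower}.

Comparing~\eqref{eq:upper} with~\eqref{eq:lower} proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Call an honest block an \emph{anchor} if it covers a level that no other block adopted during $[0,T]$ covers. Let $b$ be an anchor found at time $s$. Every chain held by an honest miner from time $s+\delta$ on has work at least $\wk(b)$. It therefore has a block covering that level, and this block must be $b$. Hence
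\begin{itemize}
\item[(A)] an anchor found at time $s$ is permanent, and every block adopted at time $s+\delta$ or later descends from it.
\end{itemize}
We show that the gaps between anchors are shorter than $L+4$.

\smallskip\noindent\textbf{First step:}
We fix a likely event. Put $\Lambda=\eta\gamma L$, so that $\Lambda\ge2z_J\ge2/\eta^2$. For a window $I$, let $M(I)$ be the total difficulty of the attacker's blocks found in $I$. Let $X(I)$ be that of the honest blocks found in $I$ that are not spaced, and let $\beta(I)$ be the amount of busy time in $I$. We require that every window with integer endpoints satisfy
\begin{align*}
M(I)&\le(1+\eta)Q(I)+\Lambda,\\
X(I)&\le(1+\eta)\beta(I)+\Lambda,
\end{align*}
and, if $|I|\ge L$, the conclusion of Theorem~\ref{thm:growth}. The compensator of $M(I)$ is $Q(I)$, and that of $X(I)$ is at most $\beta(I)$. There are at most $T^2$ such windows. By Lemma~\ref{lem:conc} and Theorem~\ref{thm:growth}, the requirement fails with probability at most $3T^2e^{-\eta^3\gamma L}$. From now on, we assume it together with the hypotheses of the theorem.

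\smallskip\noindent\textbf{Second step:}
We estimate the work between two anchors. Let $s$ be $0$ or the time at which an anchor is found. Let $s'\ge s+L+4$ be $T$ or the time at which an anchor is found. Put
\begin{gather*}
t_0=\lceil s\rceil+1,\qquad t_1=\lfloor s'\rfloor-1,\\
I=(t_0,t_1],\qquad I^+=(t_0-2,t_1+3]\cap(0,T].
\end{gather*}
Then $|I|\ge L$, and $I^+$ contains $(s,s'+\delta]\cap(0,T]$. Cut $I$ into windows $I_1,\dots,I_n$ with integer lengths in $[L,2L]$. Put $G=\sum_ig(I_i)|I_i|$, so that $n\Lambda\le\eta G$. Write $M=M(I^+)$, $X=X(I^+)$, and $\Delta W=W(t_1)-W(t_0)$.

By (A), or trivially if $s=0$, every block adopted after $t_0$ is found after $s$. Hence $U(I)\le M$. Summing Theorem~\ref{thm:growth} over the $I_i$ gives
\begin{equation}\label{eq:W}
\Delta W\ge(1-11\eta)G-\theta M.
\end{equation}
Since $Q(I^+)\le Q(I)+5$,
\begin{equation}\label{eq:M}
M\le(1+\eta)Q(I)+2\eta G.
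\end{equation}
At most $PH(t_0,t_1)$ spaced blocks are found in $I$. By~\eqref{eq:delay} and~\eqref{eq:spaced},
\[
\beta(I^+)\le5+\delta+\delta PH(t_0,t_1)\le7+\eta\Delta W,
\]
and therefore
\begin{equation}\label{eq:X}
X\le2\eta\Delta W+2\eta G.
\end{equation}

\smallskip\noindent\textbf{Third step:}
Suppose that no anchor is found in some interval of length $L+4$. Then we can choose $s$ and $s'$ as above with no anchor found in $(s,s')$.

Take a level $w\in(W(t_0),W(t_1)]$. We first check that every adopted block covering $w$ is found in $I^+$. Such a block is adopted after $t_0$, so it is found after $s$. If $s'=T$, this is enough. Otherwise, the anchor found at $s'$ extends a chain of work at least $W(t_1)$, so none of its descendants covers $w$. By (A), the block is then adopted before $s'+\delta$.

Some block adopted in $I$ covers $w$. If it is honest, it is found in $I$ and is not an anchor, so another adopted block also covers $w$. Two spaced blocks never cover the same level. In all cases, $w$ is covered by an adopted block that is either the attacker's, or honest and not spaced. A block covers an interval of levels whose length is its difficulty, so
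\[
\Delta W\le M+X.
\]
With~\eqref{eq:X}, this gives $(1-2\eta)\Delta W\le M+2\eta G$. Using \eqref{eq:W}, then \eqref{eq:M} and \eqref{eq:cond}, we obtain
\begin{align*}
(1-15\eta)G&\le(1+\theta)M\\
&\le(1+\eta)(1-20\eta)G+4\eta G\\
&=(1-15\eta-20\eta^2)G.
\end{align*}
This is impossible because $G>0$. \qed

\section{Proof of Theorem~\ref{thm:opt} and Proposition~\ref{prop:frozen}}\label{app:opt}

Choose $\xi\in(0,1/4]$ with $g^*+6\xi\le q$.

\smallskip\noindent\textbf{First step:}
We define the rival. During $(n,n+1]$ it offers $a_n$ units of \cA{} per hash and receives $y_n\in[0,1]$ hashes. It sets $a_0=1/\xi$ and
\[
a_{n+1}=a_n+\xi(1-a_ny_n-\xi a_n).
\]
By induction, $1/2\le a_n\le1/\xi$. Moreover, $a_ny_n\le1+(a_n-a_{n+1})/\xi$. Summing this, and allowing $1/\xi$ for each of two partial intervals, shows that the rival is $\Delta$-punctual with $\Delta=2/\xi^2$.

Write $a_{n+1}/a_n=1+x_n$, where $x_n=\xi(1/a_n-y_n-\xi)$ and $|x_n|\le2\xi\le1/2$. We have $\ln(1+x_n)\ge x_n-x_n^2$ and $a_T\le a_0$. Hence $\sum_{n<T}x_n\le4\xi^2T$. With the Cauchy--Schwarz inequality, this gives
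\begin{equation}\label{eq:rival}
\sum_{n<T}y_n\ge\sum_{n<T}\frac1{a_n}-5\xi T\ge\frac{T^2}{\sum_{n<T}a_n}-5\xi T.
\end{equation}

\smallskip\noindent\textbf{Second step:}
We bound the honest hashes on \cB{} when there is no delay and the attacker publishes nothing. Let $D(t)$ be the current difficulty of \cB{} and $h(t)$ the honest power on it. Automatic miners use \cB{} only when $k/D(t)\ge a_n$, so
\[
m\sum_{n<T}a_n\le T+\Delta+k\int_0^T\frac{h(t)}{D(t)}\,dt.
\]
The integral is the compensator of $N(T)$. The rule keeps its schedule, so Lemma~\ref{lem:conc}, used with a small enough $\eta$, shows that the integral is at most $(1+\xi)T$ with probability $1-o(1)$. For large $T$, the right-hand side is then at most $(1+\xi)(1+k)T$. By~\eqref{eq:rival}, the number of honest hashes spent on \cB{} is
\[
mT-\sum_{n<T}y_n\le(g^*+6\xi)T\le qT.
\]

\smallskip\noindent\textbf{Third step:}
The attacker privately simulates an independent copy of this execution. Whenever the simulated miners hash on \cB, it spends real hashes on the same candidate block, with the simulated time as the timestamp. Simulating the rival requires no hashing. By the second step, the attacker finishes by time $T$ with probability $1-o(1)$.

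The completed simulated chain and the honest chain at time $T$ are independent and identically distributed. The simulated one is therefore at least as heavy with probability at least $1/2$. The attacker releases it at time $T$, when none of its timestamps lies in the future, and breaks a tie in its own favor. This proves Theorem~\ref{thm:opt}. \qed

\smallskip
For Proposition~\ref{prop:frozen}, let the rival keep the constant difficulty $m$, and let indifferent miners choose it. It pays at most one coin per time unit. While $D<km$, everyone mines \cB, and its blocks arrive at a rate above $1/k>1$. The rule keeps its schedule, so this almost surely does not last forever. Once $D\ge km$, nobody mines \cB, and a frozen rule never changes $D$ again. \qed

\section{Proof of Theorem~\ref{thm:stale}}\label{app:stale}

The proofs above use $S(I)$ only through~\eqref{eq:profit}, which now holds with $2S(I)$ in place of $S(I)$. With this replacement, $g(I)\ge(1-\eta)g^*/2\ge\gamma$ whenever $|I|\ge L$. It follows that $Q(I)\le\rho\,g(I)|I|$ for $\rho=1/2-25\eta$. Thus Theorem~\ref{thm:main} applies, and we take the anchors as the permanent blocks.

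Let $b$ and $b'$ be anchors found at times $s$ and $s'\ge s+L+4$. We use the notation of the second step of Appendix~\ref{app:main}, and put $E=\wk(b')-\wk(b)\ge\Delta W$. By~\eqref{eq:M}, $M\le(\rho+3\eta)G\le G$. By~\eqref{eq:W} and $\theta\le\eta$, we have $E\ge(1-12\eta)G$. Hence $M\le(\rho+18\eta)E$, and the honest work on the chain from $b$ to $b'$ is at least
\[
E-M\ge(1/2+7\eta)E.
\]

The spaced blocks found in $[s+\delta,s'-\delta]$ cover disjoint sets of levels in $(\wk(b),\wk(b')]$. At most two other spaced blocks are found in $(s,s']$. By~\eqref{eq:X} and $2/\eta\le\Lambda\le\eta G$, the total honest work found in $(s,s']$ is at most
\[
E+2/\eta+X\le(1+2\eta)E+3\eta G\le(1+6\eta)E.
\]
Since $(1/2+7\eta)/(1+6\eta)>1/2$, the theorem follows. \qed

\end{document}
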